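# A direct proof of the weak maximum principle for optimal control problems with mixed constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the weak maximum principle of de Pinho and Ilchmann. The data are measurable in time, the dynamics are Lipschitz near the minimizer, and the mixed constraints are uniformly smooth and satisfy a uniform full rank condition in the unconstrained controls. The multipliers are obtained as limits of normalized residuals of one least-squares functional. The proof uses no implicit function theorem, no slack variables and no earlier maximum principle.

*Keywords:* Mixed constraints; Weak maximum principle; Penalization; Ekeland's principle; Nonsmooth analysis

## 1. Introduction

Multiplier rules for control problems in which state and control are constrained jointly belong to the classical theory [1,2], and they have since been extended to nonsmooth data [3,4]. The subject of this paper is the result of de Pinho and Ilchmann [4] for the problem

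$$
(\mathrm P)\quad\left\{\begin{array}{ll}
\text{Minimize } l(x(t_0),x(t_1))\ \text{ subject to}&\\
\dot x(t)=f(t,x(t),u(t),v(t))&\text{for a.a. }t\in I,\\
0=b(t,x(t),u(t),v(t))&\text{for a.a. }t\in I,\\
0\ge g(t,x(t),u(t),v(t))&\text{for a.a. }t\in I,\\
(u(t),v(t))\in\mathbb R^{k_u}\times V(t)&\text{for a.a. }t\in I,\\
(x(t_0),x(t_1))\in C.&
\end{array}\right.
$$

Here $I=[t_0,t_1]$, $V(t)\subset\mathbb R^{k_v}$, $C\subset\mathbb R^n\times\mathbb R^n$, and $f,b,g$ take values in $\mathbb R^n,\mathbb R^{m_b},\mathbb R^{m_g}$. Any of $k_u,k_v,m_b,m_g$ may be zero. Neither $V(t)$ nor $C$ needs to be convex.

**Definition 1.1.** A *process* consists of an absolutely continuous $x$ and measurable $u,v$ that satisfy the constraints of (P). A process $(\bar x,\bar u,\bar v)$ is a *weak local minimizer* if, for some $\varepsilon>0$, no process with $|x-\bar x|,|u-\bar u|,|v-\bar v|\le\varepsilon$ almost everywhere has a smaller cost.

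The proof in [4] is a chain of reductions. Slack controls turn the inequalities into equalities. A uniform implicit function theorem [5] eliminates the equalities. The nonsmooth Euler–Lagrange inclusion of de Pinho and Vinter [6] is then applied to the remaining problem, and a chain rule carries its conclusions back. A large part of the work is therefore contained in [5,6].

Later papers treat Mangasarian–Fromovitz conditions [7] and nonsmooth mixed constraints [8]. Clarke and de Pinho [9] and Li and Ye [10] derive very general results from Clarke's necessary conditions for differential inclusions [11]. Moreira and de Oliveira [12,13] obtain an asymptotic weak maximum principle, which involves a quadratic penalty for the mixed constraints. As stated in [13], it requires control sets that are convex near the optimal control and additional weak continuity hypotheses. To our knowledge, the existing proofs that cover the result of [4] all invoke necessary conditions for some other nonsmooth dynamic problem.

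We prove the result of [4] directly, under the hypotheses (H1)–(H5) below and, as in [4], with $g$ bounded along the minimizer. We lower the optimal cost slightly, so that the constraints become inconsistent, and we nearly minimize the sum of the squares of all residuals. The normalized residuals are approximate multipliers. They form a unit vector of a Hilbert space, so a weak limit exists. A pointwise estimate shows that the limit is nontrivial and satisfies the necessary conditions. Besides basic functional analysis and finite-dimensional subdifferential calculus, we need only Ekeland's principle and a measurable choice of nearest points.

The individual devices are known. Quadratic penalization of the dynamics goes back to Balakrishnan [14], and the use of normalized residuals as multipliers to McShane [15] and Mordukhovich [16]. Lowering the cost and applying Ekeland's principle is Clarke's method [17]. Replacing the state by a free copy is the decoupling idea of Clarke [18]; see also Ioffe and Rockafellar [19]. We use the rank condition through a dual form of Robinson's condition [20]. What we add is their combination in one functional, together with the estimate in Step 4 of the proof. That estimate replaces both the slack variables and the implicit function theorem.

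## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, $\bar B$ for the closed unit ball, $d_A$ for the distance to a set $A$, and $\|\cdot\|_s$ for the norm of $L^s(I)$. The vector $g^+$ has components $\max\{g_i,0\}$. The limiting normal cone is $N_A$ and the limiting subdifferential is $\partial$. For Lipschitz functions, $\partial^c=\operatorname{co}\partial$ is Clarke's generalized gradient.

We use the following textbook facts about finite-dimensional spaces.

- **(F1)** Let $A$ be closed. If $w$ is a point of $A$ nearest to $v$, then $v-w\in N_A(w)$. The map $N_A$ has closed graph, and $N_A(w)$ depends only on the part of $A$ near $w$. For convex $A$ it is the normal cone of convex analysis [22, Ch. 6].
- **(F2)** Let $\varphi$ be Lipschitz with constant $k$ near $z$. Then $\partial^c\varphi(z)$ is a convex subset of $k\bar B$, and $\partial^c\varphi$ has closed graph near $z$. We have $\partial^c(s\varphi)=s\,\partial^c\varphi$ for real $s$. For Lipschitz $\psi$ we have $\partial^c(\varphi+\psi)\subset\partial^c\varphi+\partial^c\psi$, with equality and $\partial^c\psi=\{\nabla\psi\}$ if $\psi$ is $C^1$. If $z$ minimizes $\varphi$ over a closed convex set $Z$, then $0\in\partial^c\varphi(z)+N_Z(z)$ [21, Ch. 2].
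- **(F3)** Let $C$ be closed, let $l$ be Lipschitz near $c\in C$, and let $E=\{(c',s):c'\in C,\ s\ge l(c')\}$. If $(\gamma,-\lambda)\in N_E(c,l(c))$, then $\lambda\ge0$ and $\gamma\in N_C(c)+\lambda\,\partial l(c)$ [22, Theorems 6.42, 8.9, 9.13].
- **(F4)** If the multifunction $A(\cdot)$ has nonempty closed values and Lebesgue$\times$Borel measurable graph, and $v(\cdot)$ is measurable, then a point $w(t)\in A(t)$ nearest to $v(t)$ can be chosen measurably [22, Ch. 14].

**Proposition 2.1** (Ekeland [23]). *Let $\Phi\ge0$ be continuous on a complete metric space with metric $d$. Let $\alpha>0$ and $\Phi(z_0)\le\alpha^2$. Then there is a point $z$ with $\Phi(z)\le\alpha^2$, $d(z,z_0)\le\alpha$, and $\Phi(z)\le\Phi(z')+\alpha\,d(z',z)$ for all $z'$.*

Weak limits will be identified by a standard consequence of Mazur's lemma.

**Lemma 2.2.** *Let $\omega_j\to\omega$ weakly in $L^2(I;\mathbb R^N)$, with $\sup_j\|\omega_j\|_\infty<\infty$. Then, for almost all $t$, $\omega(t)$ is a convex combination of cluster points of the sequence $\omega_j(t)$.*

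**Proof.** By Mazur's lemma, there are convex combinations $\hat\omega_j$ of $\omega_j,\omega_{j+1},\dots$ that converge to $\omega$ almost everywhere. For almost all $t$, the convex hull $D$ of the cluster points of $\omega_j(t)$ is compact, and $d_D(\omega_j(t))\to0$. Since $d_D$ is convex, $d_D(\hat\omega_j(t))\to0$ as well. Hence $\omega(t)\in D$. $\square$

We abbreviate $z=(x,u,v)$. The first three hypotheses refer to a process $\bar z=(\bar x,\bar u,\bar v)$ and a number $\varepsilon>0$.

- **(H1)** $f$ is measurable in $t$. For almost all $t$, $f(t,\cdot)$ is Lipschitz on $\bar z(t)+\varepsilon\bar B$ with constant $k_f(t)$, where $k_f\in L^1$.
- **(H2)** $l$ is Lipschitz near $(\bar x(t_0),\bar x(t_1))$, and $C$ is closed.
- **(H3)** $V$ has Lebesgue$\times$Borel measurable graph, and $V(t)\cap(\bar v(t)+\varepsilon\bar B)$ is closed for almost all $t$.

## 3. Main results

Put $h=(b,g)$. A bar denotes evaluation at $(t,\bar z(t))$, as in $\bar g(t)$ or $\bar h_u(t)$. The hypotheses on the mixed constraints are the following.

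- **(H4)** $h$ is measurable in $t$. There are a constant $K_{b,g}$ and an increasing function $\theta$, with $\theta(s)\downarrow0$ as $s\downarrow0$, such that for almost all $t$ the map $h(t,\cdot)$ is $C^1$ on $\bar z(t)+\varepsilon\bar B$ and satisfies there
$$|\nabla h(t,z)-\nabla h(t,z')|\le\theta(|z-z'|),\qquad |\bar h_x(t)|+|\bar h_u(t)|+|\bar h_v(t)|\le K_{b,g}.$$
- **(H5)** There is $K>0$ such that $\det\Upsilon(t)\Upsilon(t)^T\ge K$ for almost all $t$, where
$$\Upsilon(t)=\begin{bmatrix}\bar b_u(t)&0\\ \bar g_u(t)&\operatorname{diag}\{-\bar g_i(t)\}\end{bmatrix}.$$

The Hamiltonian is
$$H(t,z,p,q,r)=\langle p,f(t,z)\rangle+\langle q,b(t,z)\rangle+\langle r,g(t,z)\rangle .$$

**Theorem 3.1** (Weak maximum principle [4]). *Let $\bar z$ be a weak local minimizer for* (P). *Suppose that* (H1)–(H5) *hold and that $\bar g$ is essentially bounded. Then there are $\lambda\ge0$, an absolutely continuous $p$, and integrable $q,r,\eta$ such that, for almost all $t$,*

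- (i) $\|p\|_\infty+\lambda\ne0$,
- (ii) $(-\dot p(t),0,\eta(t))\in\operatorname{co}\partial_{x,u,v}H(t,\bar z(t),p(t),q(t),r(t))$,
- (iii) $\eta(t)\in\operatorname{co}N_{V(t)}(\bar v(t))$,
- (iv) $\langle r(t),\bar g(t)\rangle=0$ *and* $r(t)\le0$,
- (v) $(p(t_0),-p(t_1))\in N_C(\bar x(t_0),\bar x(t_1))+\lambda\,\partial l(\bar x(t_0),\bar x(t_1))$.

*Moreover, for some $M>0$ and almost all $t$,*
$$|(\Upsilon(t)\Upsilon(t)^T)^{-1}|\le M,\qquad |(q(t),r(t))|\le k_f(t)MK_{b,g}|p(t)|.\tag{3.1}$$

This is Theorem 3.2 of [4], and the case $m_g=0$ is Theorem 3.1 of [4]. The proof is in Section 4. It uses the rank condition in the following form.

**Lemma 3.2.** *Suppose that* (H4) *and* (H5) *hold and that $\bar g$ is essentially bounded. Then there is $\kappa>0$ such that, for almost all $t$, we have $|(\Upsilon(t)\Upsilon(t)^T)^{-1}|\le\kappa^{-2}$ and*
$$\kappa|\mu|\le|\bar h_u(t)^T\mu|+\langle\mu,\bar h(t)\rangle\qquad\text{for all }\mu=(q,r)\text{ with }r\le0.\tag{3.2}$$

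**Remark 3.3.** (a) In the proof of (i)–(v), (H5) and the boundedness of $\bar g$ are used only through (3.2). These conclusions thus hold under (H1)–(H4) and (3.2). By separation, (3.2) is the uniform Robinson condition
$$\kappa\bar B\subset\bar h(t)+\bar h_u(t)\bar B+\{0\}\times\mathbb R^{m_g}_{\ge0}.$$
It is known that conditions of this type suffice [7,9].

(b) For $k_u=m_b=m_g=0$, the theorem is the Euler–Lagrange inclusion of [6], written with subgradients in state and control. That result is therefore proved here along with the rest.

(c) In [4], the Lipschitz condition is written on a tube in which $v$ is restricted to $V(t)$. Since (ii) differentiates $f$ in all directions, the condition has to be read on a full neighbourhood, as in (H1). If $f$ is given only on the restricted tube, Theorem 3.1 applies to any extension that satisfies (H1). The next example shows that the values of $f$ off that tube cannot be left arbitrary.

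**Example 3.4.** Minimize $x(1)$ subject to $\dot x=v/t$, $v\in V(t)=\{0\}$ on $[0,1]$ and $x(0)=0$. Here $f$ vanishes whenever $v\in V(t)$. Conditions (i), (ii) and (v) force $p\equiv-\lambda\neq0$ and $\eta(t)=-\lambda/t$, which is not integrable.

## 4. Proofs of main results

**Proof of Lemma 3.2.** The eigenvalues of $\Upsilon\Upsilon^T$ are uniformly bounded above, and their product is at least $K$. Hence they are bounded below by a constant $\kappa^2>0$. This gives the first assertion, and also $\kappa|\mu|\le|\Upsilon^T\mu|$. Now
$$\Upsilon^T\mu=(\bar h_u^T\mu,\,-\bar g_1r_1,\dots,-\bar g_{m_g}r_{m_g}).\tag{4.1}$$
For $r\le0$, the numbers $\bar g_ir_i$ are nonnegative and their sum is $\langle\mu,\bar h\rangle$. This proves (3.2). $\square$

**Proof of Theorem 3.1.** We take $\varepsilon$ small enough to serve in Definition 1.1 and in all the hypotheses. Pointwise statements are understood for almost all $t$.

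*Step 1: We normalize the problem and fix a neighbourhood of the minimizer.*

Subtract $\bar z(t)$ from $z$, $\dot{\bar x}(t)$ from $f$, and the optimal value from $l$. We may then assume that $\bar z=0$, $f(t,0)=0$ and $l(0,0)=0$.

In proving (i)–(v), we may also assume that $f(t,\cdot)$ has Lipschitz constant $1$. To see this, pass to the time $\tau=\int_{t_0}^t(1+k_f)$. This change of variable and its inverse are increasing and absolutely continuous. It divides $f$ by $1+k_f$ and leaves the other data unchanged. Multipliers for the new problem give multipliers for the old one when $q,r,\eta$ are multiplied by $1+k_f$.

Choose $0<\sigma\le\delta\le1$ such that $l$ is Lipschitz on $\sigma\bar B\times\sigma\bar B$ and
$$2\delta<\varepsilon,\qquad16\,\theta(2\delta)\le\kappa,\qquad4K_{b,g}\sigma\le\kappa\delta .$$
Define the closed sets
$$Z=\sigma\bar B\times\delta\bar B\times\sigma\bar B,\qquad V_\sigma(t)=V(t)\cap\sigma\bar B,$$
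$$E=\{(c,s):c\in C\cap(\sigma\bar B\times\sigma\bar B),\ s\ge l(c)\}.$$
Points of $Z$ will be written $z=(y,u,v)$, where $y$ is a free copy of the state. On $Z$ we have $|z|\le2\delta$ and $|\nabla h|\le L:=K_{b,g}+\theta(2\delta)$.

For $z\in Z$ and $|u'|\le\delta$, hypothesis (H4) gives
$$\big|h(t,z)+h_u(t,z)(u'-u)-\bar h(t)-\bar h_u(t)u'\big|\le\kappa\delta/2.\tag{4.2}$$
Indeed, the vector on the left is the sum of
$$h(t,z)-\bar h-\nabla\bar h\,z,\qquad(h_u(t,z)-\bar h_u)(u'-u),\qquad\bar h_xy+\bar h_vv,$$
whose norms are at most $2\delta\theta(2\delta)$, $2\delta\theta(2\delta)$ and $K_{b,g}\sigma$.

*Step 2: We nearly minimize the sum of the squared residuals.*

Let $\mathcal Z$ be the set of measurable functions $z:I\to Z$. It is complete in the $L^1$ metric. Fix $\alpha>0$. For $x\in W^{1,2}(I;\mathbb R^n)$ and $z\in\mathcal Z$, put
$$J(x,z)=d_E\big(x(t_0),x(t_1),-\alpha^2\big)^2+\int_IR(t,x(t),\dot x(t),z(t))\,dt,$$
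where
$$R(t,x,\dot x,z)=|\dot x-f(t,z)|^2+|x-y|^2+|(b,g^+)(t,z)|^2+d_{V_\sigma(t)}(v)^2 .$$
If $J(x,z)=0$, then $x=y$, and $(x,u,v)$ is a process within $\varepsilon$ of the minimizer whose cost is at most $-\alpha^2$. This is impossible, so $J>0$.

Since $|f(t,z)|\le|z|$ and $|y|\le|z|$,
$$\max\{\|x\|_2,\|\dot x\|_2\}\le J(x,z)^{1/2}+\|z\|_2.\tag{4.3}$$
Thus $J(\cdot,z)$ is coercive on $W^{1,2}$. It is also weakly lower semicontinuous, because its first term is weakly continuous and its second is convex and continuous. Hence the minimum
$$\Phi(z)=\min_xJ(x,z)^{1/2}$$
is attained and positive.

Each residual is Lipschitz in $z$, uniformly in $t$ and $x$. So $\Phi$ is Lipschitz for the $L^2$ norm, and hence continuous on the uniformly bounded set $\mathcal Z$ for the $L^1$ norm. Also $\Phi(0)\le J(0,0)^{1/2}\le\alpha^2$. Proposition 2.1 yields $z\in\mathcal Z$ such that
$$\rho:=\Phi(z)\in(0,\alpha^2],\qquad\|z\|_1\le\alpha,\qquad\rho\le\Phi(z')+\alpha\|z'-z\|_1\quad(z'\in\mathcal Z).\tag{4.4}$$
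Let $x$ satisfy $J(x,z)=\rho^2$. By (4.3) and (4.4), $x\to0$ in $W^{1,2}$, hence uniformly, as $\alpha\to0$. From now on, $\alpha$ is so small that $\|x\|_\infty\le\sigma$.

*Step 3: We show that the normalized residuals are approximate multipliers.*

Let $e$ be a point of $E$ nearest to $(x(t_0),x(t_1),-\alpha^2)$. By (F4), choose a measurable $w(t)\in V_\sigma(t)$ nearest to $v(t)$. Define
$$p=\frac{\dot x-f(t,z)}{\rho},\qquad\mu=(q,r)=-\frac{(b,g^+)(t,z)}{\rho},\qquad\eta=\frac{v-w}{\rho},$$
$$(\gamma_0,\gamma_1,-\lambda)=\frac{(x(t_0),x(t_1),-\alpha^2)-e}{\rho}.$$

We first vary $x$. Replacing $d_E$ by the distance to the point $e$ cannot decrease $J$, and it does not change $J(x,z)$. So $x$ minimizes the resulting quadratic functional, and for all $\phi\in W^{1,2}$,
$$\langle\gamma_0,\phi(t_0)\rangle+\langle\gamma_1,\phi(t_1)\rangle+\int_I\Big(\langle p,\dot\phi\rangle+\Big\langle\frac{x-y}{\rho},\phi\Big\rangle\Big)dt=0.$$
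Therefore $p\in W^{1,2}$, with $\dot p=(x-y)/\rho$, $p(t_0)=\gamma_0$ and $-p(t_1)=\gamma_1$. By (F1),
$$(p(t_0),-p(t_1),-\lambda)\in N_E(e),\qquad\eta(t)\in N_{V_\sigma(t)}(w(t)).\tag{4.5}$$
The identity $J(x,z)=\rho^2$ now reads
$$\lambda^2+|p(t_0)|^2+|p(t_1)|^2+\int_I\big(|p|^2+|\dot p|^2+|\mu|^2+|\eta|^2\big)dt=1.\tag{4.6}$$

Next we vary $z$. We have
$$\Phi(z')\le J(x,z')^{1/2}\le\frac{J(x,z')+\rho^2}{2\rho},$$
with equality at $z'=z$. By (4.4), $z$ therefore minimizes
$$\int_I\Big(\frac1{2\rho}R(t,x,\dot x,z')+\alpha|z'-z|\Big)dt$$
over $z'\in\mathcal Z$. It follows that $z(t)$ minimizes the integrand over $Z$ for almost all $t$. Otherwise, by continuity, some point of a countable dense subset of $Z$ would do better on a set of positive measure, and switching to it there would lower the integral.

Fix such a $t$. For $z'=(y',u',v')\in Z$ we have $d_{V_\sigma(t)}(v')\le|v'-w|$ and
$$|\dot x-f(t,z')|^2\le\rho^2|p|^2-2\rho\langle p,f(t,z')-f(t,z)\rangle+|z'-z|^2,$$
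with equality in both at $z'=z$. So $z=z(t)$ also minimizes over $Z$ the function
$$-\langle p,f(t,z')\rangle+\alpha|z'-z|+\frac1{2\rho}\Big(|z'-z|^2+|x-y'|^2+|(b,g^+)(t,z')|^2+|v'-w|^2\Big).$$
The last term is $C^1$ in $z'$, with gradient $(-\dot p,0,\eta)-\nabla h(t,z)^T\mu$ at $z$. By (F2),
$$(-\dot p,0,\eta)\in\partial^c\langle p,f(t,\cdot)\rangle(z)+\nabla h(t,z)^T\mu-N_Z(z)+\alpha\bar B.\tag{4.7}$$

*Step 4: We show that, for a constant $c$ independent of $\alpha$ and $t$,*
$$|(\dot p(t),\mu(t),\eta(t))|\le c\,(|p(t)|+\alpha).\tag{4.8}$$

The point $z(t)$ may lie on the boundary of $Z$, so the normal cone in (4.7) cannot be dropped. However, $Z$ is convex and the generalized gradient in (4.7) lies in $|p|\bar B$. Hence
$$\big\langle\nabla h(t,z)^T\mu+(\dot p,0,-\eta),\,z'-z\big\rangle\le(|p|+\alpha)\,|z'-z|\qquad\text{for all }z'\in Z.\tag{4.9}$$
We test this inequality at two points.

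First take $z'=(y,u',v)$, where $|u'|\le\delta$ and $\langle\mu,\bar h_uu'\rangle=\delta|\bar h_u^T\mu|$. The definition of $\mu$ gives $r\le0$, $\langle\mu,\bar h\rangle\ge0$ and $\langle\mu,h(t,z)\rangle\le0$. Using (3.2) with $\delta\le1$, then (4.2), then (4.9), we obtain
$$\begin{aligned}
\kappa\delta|\mu|&\le\langle\mu,\bar h+\bar h_uu'\rangle\\
&\le\langle\mu,h(t,z)\rangle+\langle\mu,h_u(t,z)(u'-u)\rangle+\tfrac12\kappa\delta|\mu|\\
&\le2\delta(|p|+\alpha)+\tfrac12\kappa\delta|\mu|.
\end{aligned}$$
Thus $|\mu|\le4(|p|+\alpha)/\kappa$.

Now take $z'=(x,u,w)$, which lies in $Z$ because $\|x\|_\infty\le\sigma$. Then $z'-z=\rho\,(\dot p,0,-\eta)$, so (4.9) gives
$$|(\dot p,\eta)|\le|p|+\alpha+L|\mu|.$$
The two bounds together prove (4.8).

*Step 5: We let $\alpha\to0$ and obtain* (i)–(v).

Take $\alpha_j\downarrow0$ and attach the index $j$ to the objects constructed above. By (4.4), (4.6) and the compact embedding of $W^{1,2}$ in the continuous functions, we may pass to a subsequence along which
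$$z_j\to0\ \text{a.e.},\qquad\lambda_j\to\lambda,\qquad p_j\to p\ \text{uniformly},$$
$$\omega_j:=(\dot p_j,\mu_j,\eta_j)\to(\dot p,\mu,\eta)\ \text{weakly in }L^2.$$
If $\lambda=0$ and $p=0$, then by (4.8) every term on the left of (4.6) tends to zero, which is absurd. Since $x_j\to0$ uniformly and $\rho_j\to0$, we have $e_j\to0$. Hence (4.5) and (F1) give $(p(t_0),-p(t_1),-\lambda)\in N_E(0)$. By (F3), $\lambda\ge0$ and (v) holds. Thus (i) holds too.

For fixed $t$, let $\Omega(t)$ be the set of triples $(\pi,\hat\mu,\hat\eta)$, with $\hat\mu=(\hat q,\hat r)$, that satisfy
$$(-\pi,0,\hat\eta)\in\partial^c\langle p(t),f(t,\cdot)\rangle(0)+\nabla\bar h(t)^T\hat\mu,$$
$$\hat\eta\in\operatorname{co}N_{V(t)}(0),\qquad\hat r\le0,\qquad\langle\hat r,\bar g(t)\rangle=0.$$
This set is convex. For almost all $t$, it contains every cluster point of $\omega_j(t)$, for the following three reasons.

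- Since $z_j(t)\to0$, eventually $z_j(t)$ is interior to $Z$, and the normal cone in (4.7) is $\{0\}$. Replacing $p_j(t)$ by $p(t)$ in the generalized gradient causes an error of at most $|p_j(t)-p(t)|$. The closed graph property in (F2) then gives the first condition.
- We have $|w_j(t)-v_j(t)|\le|v_j(t)|$, so $w_j(t)\to0$. By (4.5) and (F1), cluster points of $\eta_j(t)$ lie in $N_{V_\sigma(t)}(0)=N_{V(t)}(0)$.
- We have $r_j(t)\le0$. If $\bar g_i(t)<0$, then eventually $g_i(t,z_j(t))<0$, and the $i$th component of $r_j(t)$ vanishes.

By (4.8), the $\omega_j$ are uniformly bounded. Lemma 2.2 therefore gives $(\dot p(t),\mu(t),\eta(t))\in\Omega(t)$ for almost all $t$. Since $h(t,\cdot)$ is $C^1$, these are conditions (ii)–(iv).

*Step 6: We prove* (3.1).

Return to the original time variable and put $M=\kappa^{-2}$. The first bound is part of Lemma 3.2. The $u$-component of (ii) gives $|\bar h_u^T\mu|\le k_f|p|$. By (iv), every product $\bar g_ir_i$ vanishes, so (4.1) becomes $\Upsilon^T\mu=(\bar h_u^T\mu,0)$. Consequently
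$$\mu=(\Upsilon\Upsilon^T)^{-1}\bar h_u\bar h_u^T\mu,$$
and $|\mu|\le MK_{b,g}k_f|p|$. $\square$

## References

[1] M.R. Hestenes, *Calculus of Variations and Optimal Control Theory*, Wiley, New York, 1966.

[2] L.W. Neustadt, *Optimization: A Theory of Necessary Conditions*, Princeton University Press, 1976.

[3] Z. Páles, V. Zeidan, First- and second-order necessary conditions for control problems with constraints, *Trans. Amer. Math. Soc.* 346 (1994) 421–453.

[4] M.d.R. de Pinho, A. Ilchmann, Weak maximum principle for optimal control problems with mixed constraints, *Nonlinear Anal.* 48 (2002) 1179–1196.

[5] M.d.R. de Pinho, R.B. Vinter, Necessary conditions for optimal control problems involving nonlinear differential algebraic equations, *J. Math. Anal. Appl.* 212 (1997) 493–516.

[6] M.d.R. de Pinho, R.B. Vinter, An Euler–Lagrange inclusion for optimal control problems, *IEEE Trans. Automat. Control* 40 (1995) 1191–1198.

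[7] M.d.R. de Pinho, J.F. Rosenblueth, Necessary conditions for constrained problems under Mangasarian–Fromowitz conditions, *SIAM J. Control Optim.* 47 (2008) 535–552.

[8] M.d.R. de Pinho, P. Loewen, G.N. Silva, A weak maximum principle for optimal control problems with nonsmooth mixed constraints, *Set-Valued Var. Anal.* 17 (2009) 203–221.

[9] F. Clarke, M.d.R. de Pinho, Optimal control problems with mixed constraints, *SIAM J. Control Optim.* 48 (2010) 4500–4524.

[10] A. Li, J.J. Ye, Necessary optimality conditions for optimal control problems with nonsmooth mixed state and control constraints, arXiv:1512.00953.

[11] F. Clarke, Necessary conditions in dynamic optimization, *Mem. Amer. Math. Soc.* 173 (816) (2005).

[12] R.B. Moreira, V.A. de Oliveira, An asymptotic weak maximum principle, *SIAM J. Control Optim.* 62 (2024).

[13] R.B. Moreira, V.A. de Oliveira, A new constraint qualification for mixed constrained optimal control, arXiv:2605.16021.

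[14] A.V. Balakrishnan, On a new computing technique in optimal control, *SIAM J. Control* 6 (1968) 149–173.

[15] E.J. McShane, The Lagrange multiplier rule, *Amer. Math. Monthly* 80 (1973) 922–925.

[16] B.S. Mordukhovich, Maximum principle in problems of time optimal control with nonsmooth constraints, *J. Appl. Math. Mech.* 40 (1976) 960–969.

[17] F.H. Clarke, A new approach to Lagrange multipliers, *Math. Oper. Res.* 1 (1976) 165–174.

[18] F.H. Clarke, A decoupling principle in the calculus of variations, *J. Math. Anal. Appl.* 172 (1993) 92–105.

[19] A.D. Ioffe, R.T. Rockafellar, The Euler and Weierstrass conditions for nonsmooth variational problems, *Calc. Var. Partial Differential Equations* 4 (1996) 59–87.

[20] S.M. Robinson, Stability theory for systems of inequalities, Part II: Differentiable nonlinear systems, *SIAM J. Numer. Anal.* 13 (1976) 497–513.

[21] F.H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

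[22] R.T. Rockafellar, R.J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

[23] I. Ekeland, On the variational principle, *J. Math. Anal. Appl.* 47 (1974) 324–353.
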